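# When Confinement Meets Sparsity: Only $n/d$ Neuron Pairs Survive Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose hidden weights barely move is usually expected to train like a kernel method. Zhang et al. (2021) enforce small movement by projecting the hidden weights onto a ball of radius $\epsilon$ around a mirrored initialization. We ask which interpolant their method returns, and how many neurons that interpolant uses. First, we prove that for small $\epsilon$, projected gradient descent converges linearly to zero loss. Second, we show that the outer weight of the $j$-th neuron pair ends at size $\epsilon^{-\gamma_j+o(1)}$, where the exponents $\gamma_j\in[0,1]$ are computed by an explicit greedy algorithm. Pairs with $\gamma_j<1$ disappear from the learned function as $\epsilon\to0$. Third, for $n$ generic samples in dimension $d$, exactly $\lceil n/d\rceil$ pairs remain, however wide the network is. This is the smallest number that can fit the data inside the ball. Finally, the method learns certain targets from $O(d)$ samples while kernel methods fail with polynomially many.

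## 1 Introduction

Zhang et al. [1] proposed a training regime for narrow 1-hidden-layer networks. The neurons are grouped in pairs with equal initial hidden weights and opposite outer weights. Projected gradient descent (PGD) then keeps the hidden weights in a small ball around their initial values. With $n$ samples in dimension $d$, they proved that $n/d$ pairs suffice for the ball to contain a zero-loss solution, and that the KKT points of their constrained problem have small loss.

When more than $n/d$ pairs are available, the ball contains many zero-loss solutions. A landscape result does not distinguish among them. This raises two questions.

> **(Q1)** *Which zero-loss solution does PGD return?*
>
> **(Q2)** *If the network is wider than necessary, how many of its neurons does this solution use?*

Inside a small ball, each pair is almost linear in its hidden weights. One might therefore expect the kernel interpolant, which spreads over all pairs. We show that PGD instead returns the sparsest possible kind of solution.

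Three difficulties stand in the way.

- Even the convergence of PGD was left open in [1].
- The outer weights must grow to size about $1/\epsilon$, so the tangent kernel is far from constant.
- The usual tools for implicit bias are conservation laws and mirror descent. The projection couples all neurons and breaks the balance between the two layers on which these tools rely.

Our contributions are the following.

- **Convergence to zero loss.** If the initial Jacobian has full rank, PGD with a small radius converges linearly to a global minimizer (Theorem 1).
- **The implicit bias is a greedy pursuit.** We find the growth exponent of every outer weight, for every dataset with a full-rank Jacobian (Theorem 2).
- **The network prunes itself to the minimal width.** For generic data, exactly $\lceil n/d\rceil$ pairs survive (Theorem 3). No penalty, small initialization or early stopping is used.
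- **Generalization beyond kernels.** PGD recovers sparse targets under the restricted isometry condition known from basis pursuit (Theorem 4). It also separates from all kernel methods (Theorem 5).

## 2 Background and Related Works

**Lazy training.** In the lazy regime, a network follows its linearization and reaches a minimum-norm kernel interpolant [2, 3, 4]. Mirrored initializations are a standard device there [3, 5]. Zhang et al. argue informally that their regime is not lazy [1, Appendix A], and they leave its generalization open. Theorems 2 and 5 address both points. The generic rank of the Jacobian was obtained in [1] and, more generally, by Madden and Thrampoulidis [6].

**Small initialization.** With vanishing initialization, diagonal linear networks converge to a minimum $\ell_1$-norm interpolant [7] through a sequence of saddles [8, 9]. Related greedy limits have been studied for matrix factorization [10], diagonal tensors [11], and ReLU networks on orthogonal data [12].

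The closest works to ours are those of Pesme and Flammarion [9] and Kunin et al. [13]. We borrow from them the logarithmic time scale and the picture of a neuron that activates when an accumulated score reaches a threshold. The limit is proved there for diagonal linear networks, while [13] leaves general networks open. In their dynamics, scores can decrease and active neurons can drop out. In ours, the scores accumulate *squared* correlations and no neuron drops out. This difference is what produces the minimal width. Our theorem also covers discrete steps, nonlinear activations and outer weights of standard size.

Li et al. [14] obtain group sparsity in a linear model by normalizing each group separately. Their guarantee needs small initialization, early stopping, and block coherence $O(1/k)$ for $k$ active groups. Here a single ball is shared by all pairs, and Theorem 2 needs no incoherence.

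**Greedy methods.** Our limiting algorithm resembles orthogonal matching pursuit (OMP) and its block version [15, 16], but it remembers past residuals. Greedy inverse scale space flows [17] have such a memory for signed correlations. Reweighting by squared quantities appears in [18], and a link between OMP and multiplicative feature weights appears in [19]. Those procedures are designed explicitly, whereas ours arises from a single run of PGD.

## 3 Challenges For Analyzing Confined Training

We begin with a heuristic, which is not used in the proofs. After rescaling, the outputs on the training set are approximately $\sum_j a_jA_ju_j$. Here $A_j$ is the Jacobian block of pair $j$, the displacement $u=(u_j)$ lies in the unit ball, and $a_j$ is proportional to $\epsilon v_j$.

Let $r$ be the residual. Suppose that $u$ always satisfies the KKT condition of the ball, $\mu u_j=a_jA_j^Tr$. Then gradient flow on $a$ gives

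$$\frac{d}{dt}\log a_j=\frac{\|A_j^Tr\|^2}{\mu}.$$

Thus a pair with a larger outer weight receives a larger share of the ball and grows faster. Each $a_j$ starts at order $\epsilon$ and matters only once it reaches order one, so the pairs compete on a logarithmic scale.

This calculation has two gaps. First, the multiplier $\mu$ is zero at the start and becomes tiny on every plateau of the loss. We cannot assume that $u$ tracks its KKT point. Second, the normalized residual keeps driving the competition when the loss is almost zero. We must rule out further pairs being recruited to correct the nonlinear remainder.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, be the samples. As in [1], we use $M$ pairs of neurons:

$$f(x;\theta)=\sum_{j=1}^{M}v_j\big(\sigma(w_j^Tx)-\sigma(w_{j+M}^Tx)\big),\qquad \ell(\theta)=\frac12\sum_{i=1}^n\big(y_i-f(x_i;\theta)\big)^2,$$

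where $\theta=(w,v)$. The initialization is mirrored, meaning $w^0_{j+M}=w^0_j$. Let $\mathcal P$ be the Euclidean projection onto $B_\epsilon(w^0)=\{w:\|w-w^0\|_F\le\epsilon\}$. PGD is the iteration

$$w^{t+1}=\mathcal P\big(w^t-\eta\nabla_w\ell(\theta^t)\big),\qquad v^{t+1}=v^t-\eta\nabla_v\ell(\theta^t).\tag{1}$$

Throughout, $\eta$ is any constant step size with $0<\eta\le\epsilon^2/\log^2(1/\epsilon)$.

Let $A(b)\in\mathbb R^{n\times d}$ have rows $\sigma'(b^Tx_i)x_i^T$, and put $A_j=A(w_j^0)$. For $S\subseteq[M]$, let $A_S$ be the concatenation of the blocks indexed by $S$. Let $r_S$ be the projection of $y$ onto $(\operatorname{range}A_S)^\perp$, so $r_\emptyset=y$. For $\beta=(\beta_1,\dots,\beta_M)$ with $\beta_j\in\mathbb R^d$, write

$$f_\beta(x)=\sum_j\sigma'(w_j^{0T}x)\,\beta_j^Tx.$$

**Assumption 1.** $\sigma$ is $C^3$, $y\ne0$, every $v_j^0$ is nonzero, and $A_{[M]}$ has rank $n$.

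**Assumption 2.** $\sigma$ is real analytic and not a polynomial, $M\ge n/d$, and $(x_1,\dots,x_n)$ has a density. The weights $w_j^0\sim N(0,I_d/d)$ and $v_j^0\sim N(0,1/(2M))$, $j\in[M]$, are independent of each other and of the inputs.

Assumption 2 covers the setting of [1], including Tanh, sigmoid and softplus. When $y\neq 0$, it implies Assumption 1 with probability one (Appendix D).

> **Algorithm 1 (cumulative pursuit).**
>
> 1. Start with $S=\emptyset$ and scores $\gamma_1=\dots=\gamma_M=0$.
> 2. While $r_S\ne0$, perform the following round. Raise each $\gamma_j$ at the constant rate $\|A_j^Tr_S\|^2$ until some score outside $S$ reaches $1$. Then add to $S$ every index whose score is $1$.
> 3. Return the final set $\hat S$ and the final scores $\gamma_j$.

The rates vanish on $S$. Under Assumption 1, some rate is positive whenever $r_S\ne0$. So the algorithm terminates, and $\hat S=\{j:\gamma_j=1\}$.

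**Remark 1.** The KKT theorem of [1] also imposes $v_j\ge\zeta$ and $v_j/v_l\le\kappa$, while its experiments treat these constraints as inactive. We leave $v$ free. If $v^0>0$, $\zeta\le\min_jv_j^0/2$ and $\kappa\ge\epsilon^{-2}$, then for small $\epsilon$ our iterates satisfy both constraints (Lemma B.2). For such parameters, (1) is exactly the algorithm of [1].

### 4.2 Trainability Analysis

**Theorem 1.** *Under Assumption 1, there are $\epsilon_0,c>0$, depending only on $\sigma$, the data and $\theta^0$, such that for all $\epsilon\le\epsilon_0$,*

$$\ell(\theta^t)\le(1-c\eta\epsilon^4)^t\,\ell(\theta^0)\qquad\text{for all }t.$$

*Moreover, $\theta^t$ converges to a point $\theta^\infty=(w^\infty,v^\infty)$ with zero loss.*

*Proof sketch.* Call a step *slow* if the hidden weights nearly satisfy the KKT condition, and *fast* otherwise. A fast step lowers the loss so much that all fast steps together barely change the outer weights. On slow steps the calculation of Section 3 is accurate, and it defines a clock. The sum of the logarithms of the outer weights grows at least linearly in this clock, while their squared norm grows at most linearly. So the clock is bounded, which keeps the iterates in a region where each step contracts the loss. Appendix B gives the details. ∎

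### 4.3 Sparsity Analysis

The next theorem answers (Q1).

**Theorem 2.** *Suppose Assumption 1 holds, and let $(\hat S,\gamma)$ be the output of Algorithm 1. Then the following hold as $\epsilon\to0$, uniformly in $\eta$.*

1. *$|v_j^\infty|=\epsilon^{-\gamma_j+o(1)}$ for every $j\in[M]$.*
2. *On any compact set of inputs, the output of pair $j$ is at most $\epsilon^{1-\gamma_j+o(1)}$ in absolute value. In particular, it tends to zero for $j\notin\hat S$.*
3. *If $A_{\hat S}$ has full column rank, then $f(\cdot;\theta^\infty)\to f_{\hat\beta}$ locally uniformly. Here $\hat\beta$ is the unique solution of $\sum_jA_j\beta_j=y$ supported on $\hat S$.*

*Proof sketch.* We view $\log|v_j|/\log(1/\epsilon)$ as a function of the rescaled clock and pass to a limit. The limit is nondecreasing and at most $1$. Once it equals $1$, the normalized residual must be orthogonal to the block $A_j$. This identifies the residual as $r_S$. A positivity argument shows that the clock stops as soon as $r_S=0$. See Appendix C. ∎

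We can now answer (Q2).

**Theorem 3.** *Suppose Assumption 2 holds, $y\ne0$, and the dataset is independent of $\theta^0$. Then with probability one, $|\hat S|\le\lceil n/d\rceil$. If the inputs and labels have a joint density, then with probability one*

$$|\hat S|=\lceil n/d\rceil .$$

*In that case there is also a $c>0$ such that, for all small $\epsilon$, every $\theta$ with $w\in B_\epsilon(w^0)$ and fewer than $\lceil n/d\rceil$ nonzero outer weights has loss at least $c$.*

So the trained network can be cut down to $2\lceil n/d\rceil$ neurons with a vanishing change in its outputs, and no further pair can be removed. This is precisely the minimal width allowed in [1]. PGD finds it from any larger width.

**Remark 2.** This bias differs from the group lasso. Take $A_1=\operatorname{diag}(2,1)$, $A_2=\operatorname{diag}(1,2)$ and $y=(1,1)$. Interpolating with one block costs $\sum_j\|\beta_j\|=\sqrt5/2$. The choice $\beta_1=(2,1)/5$, $\beta_2=(1,2)/5$ costs only $2/\sqrt5$. Hence the interpolant of minimum group norm uses both blocks for all nearby $y$. Algorithm 1 uses one block whenever $|y_1|\ne|y_2|$.

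### 4.4 Generalization Analysis

We now take labels $y_i=f_{\beta^*}(x_i)$, where $\beta^*$ is supported on a set $S^*$ of $k$ pairs.

**Theorem 4.** *Suppose Assumption 1 holds. Let $k<K\le M$, $\lambda>0$ and*

$$0\le\delta<\sqrt{1-k/K}.$$

*Suppose the eigenvalues of $A_U^TA_U$ lie in $[\lambda(1-\delta),\lambda(1+\delta)]$ whenever $|U|=K$. Then $|\hat S\setminus S^*|<K-k$, and $f(\cdot;\theta^\infty)\to f_{\beta^*}$ locally uniformly as $\epsilon\to0$.*

**Remark 3.** For blocks of size one and $K\ge4k/3$, this is the sharp condition of Cai and Zhang [20] for $\ell_1$ minimization. For example, $K=2k$ gives $\delta<1/\sqrt2$. For $K=k+1$ it is the sharp condition for OMP to succeed in $k$ steps [21].

The last result needs no isometry assumption. Test error means squared distance to $f_{\beta^*}$ in $L^2(N(0,I_d))$.

**Theorem 5.** *Suppose Assumption 2 holds, $\sigma'$ is bounded, and the $x_i$ are i.i.d. $N(0,I_d)$.*

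1. *Fix $S^*$ and unit vectors $\beta_l^*$, $l\in S^*$. There are $C,c>0$, depending only on $\sigma$ and $k$, with the following property. If $Cd\le n\le Md$ and $M\le e^{cd}$, then with probability at least $1-Ce^{-cd}$, we have $\hat S=S^*$ and the test error of $\theta^\infty$ tends to $0$ as $\epsilon\to0$.*
2. *Let $S^*=\{j^*\}$ with $j^*$ independent and uniform on $[M]$, and let $\beta^*_{j^*}=(1,0,\dots,0)$. Let $d\to\infty$ with $n\le d^\alpha$ for a fixed $\alpha$, and $M/n\to\infty$. Consider any predictor lying in a linear space of dimension at most $n$ that depends only on the inputs and $\theta^0$. Its expected test error is at least $c'-o(1)$, where $c'>0$ depends only on $\sigma$ and $\alpha$.*

Part 2 covers every kernel method whose kernel is chosen without the labels, including lazy training of the same network. For instance, take an integer $\alpha\ge2$ and $M=d^{\alpha+1}$. Then PGD succeeds with $O(d)$ samples, while kernels fail with $d^\alpha$.

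### 4.5 Discussion: Scope of the Results

Theorem 2 is asymptotic, and $\epsilon$ may need to be very small when two scores nearly tie. We do not claim that it explains the experiments in [1], which use moderate radii. A fixed bound $\kappa$ on the ratios $v_j/v_l$ would prevent the outer weights from separating, and we do not analyze that case. When $A_{\hat S}$ has a kernel, we identify the surviving pairs but not their limiting coefficients. Finally, the targets in Section 4.4 are built from the initial features, so what PGD learns there is which features to use.

## 5 Conclusion

Confining the hidden weights to one small ball makes the neuron pairs compete for it. The competition follows a greedy pursuit and ends, for generic data, at a subnetwork of minimal width. Natural next steps are error bounds at a fixed radius, early stopping with noisy labels, and deep networks.

# Appendix

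**Appendix Organization.** Appendix A rescales the problem. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Theorems 4 and 5.

## A Definitions and Notations

Swapping the two neurons of pair $j$ and negating $v_j$ commutes with (1), so we may assume $v_j^0>0$. Put $L=\log(1/\epsilon)$. In Appendices A–C, $\epsilon$ is sufficiently small. The constants $c,C$ and those in $O(\cdot)$ may depend on $\sigma$, the data and $\theta^0$, but never on $\epsilon$, $\eta$ or $t$.

Define $z_j=(u_j,s_j)\in\mathbb R^{2d}$ and $a_j\in\mathbb R$ by

$$w_j=w_j^0+\tfrac{\epsilon}{\sqrt2}(s_j+u_j),\qquad w_{j+M}=w_j^0+\tfrac{\epsilon}{\sqrt2}(s_j-u_j),\qquad a_j=\sqrt2\,\epsilon v_j.$$

The constraint becomes $\|z\|\le1$. The output of pair $j$ at $x$ is

$$a_j\,u_j^Tx\cdot\frac12\int_{-1}^1\sigma'\Big(\big(w_j^0+\tfrac{\epsilon}{\sqrt2}(s_j+\xi u_j)\big)^Tx\Big)\,d\xi.\tag{A.1}$$

Write $a_j\phi_j(z_j)\in\mathbb R^n$ for its outputs on the training set. On the unit ball, Taylor's theorem gives

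$$\phi_j=(A_j+E_j)u_j,\qquad\|E_j\|\le C(\epsilon\|s_j\|+\epsilon^2),\tag{A.2}$$

because the term linear in $\xi$ integrates to zero. Differentiating the difference of the two neurons gives

$$D\phi_j=[A_j,\,0]+O(\epsilon),\qquad D^2\phi_j=O(\epsilon).\tag{A.3}$$

Let $F=\sum_ja_j\phi_j$ and $r=y-F$. Let $G=-\nabla_z\ell$, whose blocks are $G_j=a_jD\phi_j^Tr$. A superscript $+$ denotes the next iterate. Then (1) reads

$$a_j^+=a_j+h\,\phi_j^Tr,\qquad z^+=\frac{z+HG}{1+H\mu},$$

where $h=2\eta\epsilon^2$, $H=h/(2\epsilon^4)\le L^{-2}$, and $\mu\ge0$ is defined by $1+H\mu=\max(1,\|z+HG\|)$. With the KKT defect $e=G-\mu z$, we have

$$z^+-z=\frac{He}{1+H\mu}.\tag{A.4}$$

An iterate is *admissible* if $a_j\ge a_j^0/2$ for all $j$, $\|a\|\le L^{2/3}$, and $\|r\|\le\|y\|$. At such an iterate, $a_j\ge c\epsilon$ and $\|F\|\le2\|y\|$.

A step is *slow* if $r\ne0$ and $\|e\|\le\epsilon^{5/4}\|r\|$. Otherwise it is *fast*. On slow steps we write $\rho=r/\|r\|$. By Assumption 1,

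$$\sum_j\|A_j^T\rho\|^2\ge c\quad\text{for every unit vector }\rho.\tag{A.5}$$

## B Proof of Theorem 1

**Lemma B.1.** *The step taken from an admissible iterate has the following properties.*

*(a) $\ell-\ell^+\ge\frac H8\|e\|^2+\frac h2\sum_j(\phi_j^Tr)^2$.*

*(b) If it is fast, then $h\|r\|\le16\epsilon^{3/2}(\|r\|-\|r^+\|)$.*

*(c) If it is slow, then $\mu>0$, the number $\omega=\|r\|/\mu$ lies in $[c,C/\epsilon]$, and*

$$\phi_j=\omega a_j\big(A_jA_j^T\rho+O(\epsilon^{1/4})\big),\tag{B.1}$$

$$\|\phi_j-A_ju_j\|\le C\omega\epsilon^2L.\tag{B.2}$$

*Proof.* (a) We have $\mu\le\|G\|\le CL^{2/3}$, so $H\mu\le1$. Also $\|a^+-a\|\le Ch$. Hence both iterates lie in the convex set $\{\|z\|\le1,\ \|a\|\le2L^{2/3}\}$. On this set the Hessian of $\ell$ in $(a,z)$ has norm at most $CL^{4/3}\le1/H\le1/h$.

The projection satisfies $G^T(z^+-z)\ge\|z^+-z\|^2/H$. The descent lemma therefore gives

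$$\ell-\ell^+\ge\frac{\|z^+-z\|^2}{2H}+\frac{\|a^+-a\|^2}{2h}.$$

Now apply (A.4).

(b) If $r=0$, nothing moves. Otherwise, (a) and the definition of a fast step give

$$\tfrac h{16}\epsilon^{-3/2}\|r\|^2\le\ell-\ell^+\le\|r\|\,(\|r\|-\|r^+\|).\tag{B.3}$$

(c) By (A.3) and (A.5), $\|G\|\ge c\epsilon\|r\|$. Hence

$$\mu\ge\|\mu z\|\ge\|G\|-\|e\|\ge c\epsilon\|r\|.$$

Since $\mu>0$, we have $\|z^+\|=1$, and (A.4) gives $\|z\|\ge1/2$. Using $D\phi_jz_j=\phi_j+O(\epsilon)$, we get

$$\mu/4\le\mu\|z\|^2=z^TG-z^Te=F^Tr+O(\epsilon L\|r\|)\le C\|r\|.$$

This proves the bounds on $\omega$. Next, $z_j=(G_j-e_j)/\mu$ and $a_j\ge c\epsilon$. So (A.3) gives

$$u_j=\omega a_j\big(A_j^T\rho+O(\epsilon^{1/4})\big),\qquad\|s_j\|\le C\omega\epsilon L.$$

Substituting into (A.2) and using $\omega\ge c$ gives (B.1) and (B.2). ∎

Set $\Delta_t=h\omega_t\|r^t\|$ if step $t$ is slow, and $\Delta_t=0$ if it is fast. The *clock* is $T_t=\sum_{i<t}\Delta_i$.

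**Lemma B.2.** *Every iterate is admissible, $T_\infty\le CL$, and for all $j$ and $t$,*

$$\log\frac{a_j^t}{a_j^0}=\sum_{i<t,\ i\text{ slow}}\Delta_i\|A_j^T\rho^i\|^2+O(\epsilon^{1/4}L).$$

*Proof.* The initial point is admissible. Suppose the iterates before $t$ are admissible. Lemma B.1(a) gives $\|r^t\|\le\|y\|$.

On a slow step we have $ch\|r\|\le\Delta\le C\epsilon^3$, and (B.1) gives

$$a_j^+/a_j=1+\Delta\big(\|A_j^T\rho\|^2+O(\epsilon^{1/4})\big).$$

On a fast step, $|a_j^+/a_j-1|\le Ch\|r\|/\epsilon$. By Lemma B.1(b), the sum of $h\|r\|$ over the fast steps is at most $16\epsilon^{3/2}\|y\|$. Taking logarithms and summing, we obtain

$$\log\frac{a_j^t}{a_j^0}=\sum_{i<t,\ i\text{ slow}}\Delta_i\|A_j^T\rho^i\|^2+O\big(\epsilon^{1/4}(1+T_t)\big).\tag{B.4}$$

On every step,

$$\|a^+\|^2-\|a\|^2=2hF^Tr+h^2\sum_j(\phi_j^Tr)^2\le Ch\|r\|.$$

Therefore $\|a^t\|^2\le C(1+T_t)$. Summing (B.4) over $j$, and using (A.5) and $a_j^0\ge c\epsilon$, gives

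$$cT_t\le ML+C\log(2+T_t)+C\epsilon^{1/4}(1+T_t).$$

Hence $T_t\le CL$. It follows that $\|a^t\|\le C\sqrt L\le L^{2/3}$. Also, (B.4) gives $\log(a_j^t/a_j^0)\ge-C\epsilon^{1/4}L\ge-\log2$. So iterate $t$ is admissible, and the induction is complete. ∎

*Proof of Theorem 1.* On a slow step, (A.5) and (B.1) provide an index $j$ with

$$\phi_j^Tr\ge c\,\omega a_j\|r\|\ge c\epsilon\|r\|.$$

Lemma B.1(a) then gives $\ell-\ell^+\ge ch\epsilon^2\ell$. On a fast step the same bound follows from (B.3). Since $h\epsilon^2=2\eta\epsilon^4$, the stated rate follows.

The length of each step is at most a fixed multiple of $\|r^t\|$, which is summable. So the iterates converge, and their limit has zero loss. ∎

## C Proof of Theorem 2

Take any sequence $\epsilon\to0$ with allowed step sizes. It suffices to prove the conclusions along a subsequence.

Let $\tau_\epsilon=T_\infty/L\le C$. Each $\tau\in[0,\tau_\epsilon)$ determines a unique slow step $t$ with $T_t\le\tau L<T_{t+1}$. Write $a(\tau)$, $r(\tau)$ and $\rho(\tau)$ for the values at that step. Put $\rho(\tau)=0$ for $\tau\ge\tau_\epsilon$, and define

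$$\Gamma_j^\epsilon(\tau)=\int_0^\tau\|A_j^T\rho(\tau')\|^2\,d\tau'.$$

These functions are nondecreasing and uniformly Lipschitz. By the Arzelà–Ascoli theorem, we may assume that $\tau_\epsilon\to\tau_*$ and $\Gamma_j^\epsilon\to\Gamma_j$ uniformly. Lemma B.2 then gives, uniformly in $\tau<\tau_\epsilon$,

$$a_j(\tau)=\epsilon^{1-\Gamma_j(\tau)+o(1)},\qquad a_j^\infty=\epsilon^{1-\Gamma_j(\tau_*)+o(1)}.\tag{C.1}$$

Since $\|a^\infty\|\le L^{2/3}$, we have $\Gamma_j\le1$. The set $S(\tau)=\{j:\Gamma_j(\tau)=1\}$ is initially empty and grows with $\tau$.

Let $P_S$ be the orthogonal projection onto $\operatorname{range}A_S$. By (A.2), at every iterate and for every $S$,

$$(I-P_S)r=r_S+O\Big(\epsilon L+\sum_{j\notin S}a_j\Big).\tag{C.2}$$

**Step 1: $r_{S(\tau_*)}=0$.** Apply (C.2) at the limit point, where $r=0$, and use (C.1).

In the next two steps, $J\subset[0,\tau_*)$ is a closed interval of positive length on which $S(\tau)$ equals a fixed set $S$.

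**Step 2: $r_S\ne0$.** By shrinking $J$, we may assume that each $\Gamma_j$ is either identically zero or bounded away from zero on $J$. Let $Z$ consist of $S$ and the indices with $\Gamma_j=0$ on $J$. These $\Gamma_j$ are constant on $J$, so

$$\int_J\sum_{j\in Z}\|A_j^T\rho\|^2\to0.$$

We can therefore choose one slow step in $J$ for each $\epsilon$ so that $A_j^T\rho\to0$ for all $j\in Z$. Along a subsequence, $\rho$ converges to a unit vector $\bar\rho$, and $A_j^T\bar\rho=0$ for $j\in Z$.

Suppose $r_S=0$. Then $y\in\operatorname{range}A_S$, so at the chosen steps

$$0=\bar\rho^Ty=\bar\rho^Tr+\sum_ja_j\bar\rho^T\phi_j.\tag{C.3}$$

The term $\bar\rho^Tr$ is eventually positive. The other terms are of two kinds.

- If $A_j^T\bar\rho=0$, then (B.2) gives $|a_j\bar\rho^T\phi_j|\le C\omega\epsilon^2L^2$.
- If $A_j^T\bar\rho\ne0$, then $j\notin Z$. By (C.1), $a_j\ge\epsilon^{1-\nu}$ for some fixed $\nu>0$. So (B.1) gives
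$$a_j\bar\rho^T\phi_j=\omega a_j^2\big(\|A_j^T\bar\rho\|^2+o(1)\big)\ge\tfrac12\|A_j^T\bar\rho\|^2\,\omega\epsilon^{2-2\nu}.$$

By (A.5), at least one index is of the second kind. Its term dominates all terms of the first kind, so the right side of (C.3) is eventually positive. This is a contradiction.

**Step 3: the rates.** For $j\in S$ we have $\int_J\|A_j^T\rho\|^2\to0$. Since $\|P_Sr\|\le C\|A_S^T\rho\|$, it follows that $P_Sr\to0$ in measure on $J$. By (C.1) and (C.2), $(I-P_S)r\to r_S$ uniformly on $J$.

As $r_S\ne0$, we conclude that $\rho\to r_S/\|r_S\|$ in measure. By bounded convergence, each $\Gamma_j$ is affine on $J$ with slope

$$\|A_j^Tr_S\|^2/\|r_S\|^2.$$

**Step 4: comparison with Algorithm 1.** Suppose that at some time $\tau\le\tau_*$, the pair $(S(\tau),\Gamma(\tau))$ is the state of Algorithm 1 between two rounds. This holds at $\tau=0$. Write $S=S(\tau)$.

If $r_S=0$, then $\tau=\tau_*$. Indeed, otherwise continuity of $\Gamma$ would give an interval contradicting Step 2.

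If $r_S\ne0$, Step 1 shows that the set must grow at some time in $(\tau,\tau_*]$. Until it first does so, Step 3 shows that the scores rise at the rates of Algorithm 1, up to a common positive factor. So the next state is again that of Algorithm 1.

By induction, $\Gamma_j(\tau_*)=\gamma_j$. Part 1 now follows from (C.1), and part 2 from (A.1) and $\|u_j\|\le1$.

For part 3, put $\beta_j=a_j^\infty u_j^\infty$. Then $\beta_j\to0$ for $j\notin\hat S$, and (A.2) gives $y=A_{\hat S}\beta_{\hat S}+o(1)$. If $A_{\hat S}$ is injective, it follows that $\beta\to\hat\beta$. Formula (A.1) then gives the convergence of the functions. ∎

## D Proof of Theorem 3

We repeatedly use the fact that a nonzero real analytic function on a Euclidean space vanishes only on a null set.

**Lemma D.1.** *Let $\psi$ be real analytic on $\mathbb R$ and not a polynomial.*

*(a) Let $\xi_j$ be finitely many nonzero numbers with distinct absolute values. If $\sum_jc_j\psi(\xi_jt)$ is a polynomial in $t$, then every $c_j$ is zero.*

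*(b) Let $b_j\in\mathbb R^d$ be finitely many nonzero vectors with $b_j\ne\pm b_l$ for $j\ne l$. If $\sum_j\psi(b_j^Tx)\beta_j^Tx\equiv0$, then every $\beta_j$ is zero.*

*Proof.* For (a), comparing Taylor coefficients gives $\sum_jc_j\xi_j^q=0$ for infinitely many $q$. If some $c_j$ were nonzero, the nonzero term with the largest $|\xi_j|$ would dominate for large $q$.

For (b), restrict to the line through $x$. For almost every $x$, part (a) applies and gives $\beta_j^Tx=0$. ∎

**Step 1: ranks.** This step is known [1, 6], and we include the short argument. By Lemma D.1(b), the $d|S|$ analytic functions that generate the columns of $A_S$ are almost surely linearly independent. So some maximal minor of $A_S$ is a nonzero analytic function of the inputs. Hence with probability one,

$$\operatorname{rank}A_S=\min(n,d|S|)\quad\text{for all }S.\tag{D.1}$$

From now on, condition on the data. Almost surely the $x_i$ are nonzero and distinct up to sign.

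**Step 2: $Q(b)=\|A(b)^Ty\|^2$ is not constant.** We have $Q=\|\nabla\Phi\|^2$ for $\Phi(b)=\sum_iy_i\sigma(b^Tx_i)$. Suppose that $\|\nabla\Phi\|\equiv q$. We recall the classical argument that $\Phi$ is then affine.

This is clear if $q=0$. Otherwise $\nabla^2\Phi\,\nabla\Phi=0$, so $\nabla\Phi$ is constant along its own integral curves. With $g=\nabla\Phi(0)$, this gives $\Phi(tg)=\Phi(0)+tq^2$ for all real $t$. Since $\Phi$ is $q$-Lipschitz,

$$\big(\Phi(b)-\Phi(0)-tq^2\big)^2\le q^2\|b-tg\|^2\quad\text{for all }t.$$

The quadratic terms in $t$ cancel, so the linear terms must agree. Thus $\Phi(b)=\Phi(0)+g^Tb$.

Restricting $\Phi$ to a generic line through the origin and applying Lemma D.1(a) gives $y=0$, a contradiction. So $Q$ is not constant, and almost surely $\nabla Q(w_j^0)\ne0$ for every $j$.

**Step 3: there are no ties.** Suppose an index $l$ enters in round $N$ together with another index. Run Algorithm 1 with block $l$ deleted. Its first $N$ rounds have the same durations $D_1,\dots,D_N>0$ and the same residuals $r_1=y,r_2,\dots,r_N$ as the original run. The quantities in the deleted run do not depend on $w_l^0$. The tie implies

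$$\Psi(w_l^0)=1,\qquad\text{where }\ \Psi(b)=\sum_{i=1}^ND_i\|A(b)^Tr_i\|^2.$$

Let $j\ne l$ be an index that enters in round 1. For $i\ge2$ we have $A(w_j^0)^Tr_i=0$. Hence

$$\nabla\Psi(w_j^0)=D_1\nabla Q(w_j^0)\ne0.$$

So $\Psi$ is analytic and not constant. Conditionally on the other weights, the event $\Psi(w_l^0)=1$ has probability zero. A union bound over $l$ and $N$ excludes all ties.

**Step 4: counting.** Each round adds one index. By (D.1), $r_S=0$ once $|S|=\lceil n/d\rceil$. This proves the upper bound.

If the inputs and labels have a joint density, then almost surely $y\notin\operatorname{range}A_S$ whenever $d|S|<n$. So the algorithm cannot stop earlier.

For such an $S$, (A.2) shows that any feasible network supported on $S$ has its output vector in the range of a matrix $A_S+O(\epsilon)$. Since $A_S$ is injective, these ranges converge uniformly to $\operatorname{range}A_S$. The loss is therefore at least $\frac12\|r_S\|^2-o(1)$. There are finitely many such $S$, which proves the last claim. ∎

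## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

Scaling all blocks by a common factor does not change the scores, so take $\lambda=1$.

Suppose $|\hat S\setminus S^*|\ge K-k$. Stop Algorithm 1 after the first round at which $|S\setminus S^*|\ge K-k$. Choose $W\subseteq S\setminus S^*$ of size $K-k$ that contains all wrong indices from earlier rounds. Put $U=S^*\cup W$, so $|U|=K$.

Consider any round performed so far, and now let $S\subseteq U$ be its starting set. Then $r_S=A_Ub$ for a vector $b$ supported on $S\cup S^*$. Put $R=A_U^TA_U$ and $g=A_U^Tr_S=Rb$. The vector $g$ vanishes on $S$, and $b$ vanishes on $W\setminus S$. Hence

$$\|g_W\|\le\|g-(1-\delta^2)b\|=\big\|\big(I-(1-\delta^2)R^{-1}\big)g\big\|\le\delta\|g\|.$$

The last inequality holds because the eigenvalues of $(1-\delta^2)R^{-1}$ lie in $[1-\delta,1+\delta]$.

Square this inequality, multiply by the duration of the round, and sum over the rounds. The scores at the stopping time satisfy

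$$K-k=\sum_{j\in W}\gamma_j\le\delta^2\sum_{j\in U}\gamma_j\le\delta^2K.$$

This contradicts the assumption on $\delta$.

So $|\hat S\cup S^*|<K$, and $A_{\hat S\cup S^*}$ is injective. Therefore $\hat\beta=\beta^*$, and Theorem 2(3) applies. ∎

### E.2 Proof of The First Part of Theorem 5

Here constants depend only on $\sigma$ and $k$. By enlarging $C$, we may assume $d\ge k+2$. Put $\psi=\sigma'$. For $\xi\sim N(0,1)$, let

$$p=(\mathbb E\psi(\xi))^2,\qquad q=\operatorname{Var}\psi(\xi)>0.$$

Let $R_{jl}=A_j^TA_l/n$, and let $\bar R_{jl}$ be its expectation given $w^0$.

**Step 1: concentration.** We claim that there are $c_0,C_0>0$ with the following property. For every small $\delta>0$, the constants $C,c$ in the theorem can be chosen so that, with the stated probability,

$$\big\|R_{jl}\beta^*_{l'}-(p+q\mathbf 1_{j=l})\beta^*_{l'}\big\|\le\delta,\qquad\|R_{jl}\|\le C_0,\qquad R_{S^*S^*}\succeq c_0I\tag{E.1}$$

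for all $j\in[M]$ and $l,l'\in S^*$.

First consider $\bar R$. The bound on $\|\bar R_{jl}\|$ follows from boundedness of $\psi$. By rotation invariance, the first norm in (E.1) is a continuous function of the Gram matrix of $(w_j^0,w_l^0,\beta^*_{l'})$, and this function does not depend on $d$. It vanishes when the three vectors are orthonormal. For $j=l$, it vanishes when $w_l^0$ and $\beta^*_{l'}$ are orthonormal.

For the last bound, rotate the vectors $w_l^0$, $l\in S^*$, into the first $k$ coordinates. Then $\bar R_{S^*S^*}$ splits into one block for these coordinates and identical blocks for each remaining coordinate. Its least eigenvalue is thus a continuous function of their Gram matrix, independent of $d$. It is positive at the identity Gram matrix by Lemma D.1(b).

By Gaussian tail bounds, all these Gram matrices are within any fixed distance of their ideal values, except with probability $O(kMe^{-c_1d})$. This is exponentially small when $M\le e^{cd}$ and $c\le c_1/2$.

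Finally, $\psi$ is bounded, so Bernstein's inequality and a $1/4$-net of the sphere [23] give

$$\Pr\big(\|R_{jl}-\bar R_{jl}\|>\delta/2\mid w^0\big)\le2\cdot9^de^{-c_2\delta^2n}.$$

A union bound over the $kM$ pairs, with $n\ge Cd$, proves (E.1).

**Step 2: the rates.** Let $S\subsetneq S^*$. Define

$$b_l=\beta_l^*\ \ (l\in S^*\setminus S),\qquad b_l=-\frac{p}{q+p|S|}\sum_{l'\in S^*\setminus S}\beta^*_{l'}\ \ (l\in S),\qquad b_j=0\ \ (j\notin S^*).$$

Put $\bar b=\sum_lb_l$ and $\tilde r=\sum_lA_lb_l$. A direct calculation gives $p\bar b+qb_l=0$ for $l\in S$. By (E.1),

$$A_j^T\tilde r/n=p\bar b+qb_j+O(\delta)\quad\text{for all }j.$$

In particular, $A_S^T\tilde r/n=O(\delta)$. Since $\tilde r-y\in\operatorname{range}A_S$, we have $r_S=\tilde r-A_SR_{SS}^{-1}A_S^T\tilde r/n$. Therefore

$$A_j^Tr_S/n=p\bar b+qb_j+O(\delta)\quad\text{for all }j.$$

After division by $n^2$, the rate of any $j\notin S^*$ is $p^2\|\bar b\|^2+O(\delta)$. The average rate over $S^*$ is

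$$p^2\|\bar b\|^2+\frac{2pq}{k}\|\bar b\|^2+\frac{q^2}{k}\sum_l\|b_l\|^2+O(\delta)\ \ge\ p^2\|\bar b\|^2+\frac{q^2}{k}-O(\delta).$$

Fix $\delta$ small enough that the average rate is strictly larger. By induction on the rounds, every wrong score stays strictly below the average true score, which is at most $1$. So no wrong index enters.

Since $A_{S^*}$ is injective and every $\beta_l^*$ is nonzero, the algorithm stops exactly at $S^*$. Appendix C then gives $a_j^\infty u_j^\infty\to\beta_j^*$ for all $j$. Formula (A.1), boundedness of $\psi$ and dominated convergence give convergence in $L^2(N(0,I_d))$. ∎

### E.3 Proof of The Second Part of Theorem 5

We use a dimension argument in the spirit of [22]. The function $\psi$ is bounded and not constant, so it has infinitely many nonzero Hermite coefficients. Choose $N>\alpha$ with $c_N=\mathbb E[\psi(\xi)\mathsf h_N(\xi)]\ne0$, where $\mathsf h_N$ is the normalized Hermite polynomial.

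Write $x=(x^{(1)},x')$. Let $\nu_j$ be the unit vector in the direction of the last $d-1$ coordinates of $w_j^0$. Define

$$f_j(x)=x^{(1)}\psi(w_j^{0T}x),\qquad\varphi_j(x)=x^{(1)}\mathsf h_N(\nu_j^Tx').$$

The target is $f_{j^*}$, and $\langle\varphi_j,\varphi_l\rangle=(\nu_j^T\nu_l)^N$.

Let $\Pi$ be the orthogonal projection onto $x^{(1)}$ times the span of the degree-$N$ Hermite polynomials in $x'$. The function $f_j$ depends only on $x^{(1)}$ and $\nu_j^Tx'$, so $\Pi f_j=\hat c_j\varphi_j$ with $\hat c_j=\langle f_j,\varphi_j\rangle$. The $\hat c_j$ are bounded and identically distributed. They converge to $c_N$ in probability, because $\|w_j^0\|\to1$ and the first coordinate of $w_j^0$ tends to $0$.

Let $V$ be the space containing the predictor. We may intersect $V$ with $L^2$, since other predictors have infinite error. Let $P$ be the orthogonal projection onto $\Pi V$, which has rank at most $n$. Every $g\in V$ satisfies

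$$\|f_j-g\|^2\ge\|\hat c_j\varphi_j-\Pi g\|^2\ge\hat c_j^2\big(1-\|P\varphi_j\|^2\big).$$

The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives

$$\sum_j\|P\varphi_j\|^2\le\sqrt n\,\Big(\sum_{j,l}(\nu_j^T\nu_l)^{2N}\Big)^{1/2}.$$

For $j\ne l$ we have $\mathbb E(\nu_j^T\nu_l)^{2N}\le C_Nd^{-N}$. Therefore

$$\mathbb E\,\frac1M\sum_j\|P\varphi_j\|^2\le\sqrt{\frac nM+\frac{C_Nn}{d^N}}\longrightarrow0.$$

Since $V$ does not depend on $j^*$, the expected test error is at least $c_N^2-o(1)$. ∎
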